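# Certified approximation on arbitrary convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaillard, Gerchinovitz and de Montbrun showed that a monotone function on an interval can be approximated, with a guaranteed error, from about as many adaptive evaluations as there are points in its smallest certificate. We prove that certificates govern the sample complexity of every convex class of functions, on any domain. Suppose that each function in the class has an $n$-point certificate of accuracy $\varepsilon$. If accuracy means the $L^p(\mu)$ width of an enclosing band, a randomized algorithm that never errs reaches accuracy $O(\varepsilon)$ with $O(np\log\log(1/\varepsilon))$ expected evaluations. If it means the error in an arbitrary norm, on a domain of $m$ points, then $O(n^2\log(m/\varepsilon))$ evaluations suffice, and the square is necessary already in $L^2$. Both bounds have $f$-dependent forms that involve only the functions near $f$. We also determine how much is lost without adaption, give a deterministic greedy algorithm for arbitrary posets and metric spaces, and extend the result on bands to noisy evaluations.

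## 1 Introduction

Let $\mathcal X$ be any set and $\mathcal F$ a known convex class of functions from $\mathcal X$ to $[0,1]$. A learner evaluates an unknown $f\in\mathcal F$ at points of its choice, and may stop only when the data prove that its approximation is accurate. The points it has queried then form a *certificate* for $f$. The existence of small certificates is a question of approximation theory, in which $f$ is known. We ask how many evaluations it takes to find one when $f$ is unknown.

For non-decreasing functions on an interval, Gaillard, Gerchinovitz and de Montbrun [1] proved that finding a certificate costs only logarithmic factors more than its size. They asked about Lipschitz functions, multivariate and entirely monotone functions, functions of bounded variation, and noisy evaluations. All these classes are convex, and we treat them together.

**Online protocol.** At step $t$ the learner picks $x_t\in\mathcal X$, using past observations and possibly random draws, and observes $f(x_t)$. It stops after $\tau$ evaluations. An algorithm is *certified* if its output is correct for every $f\in\mathcal F$ and every outcome of the draws. Only evaluations are counted, and computation is unrestricted. Our draws have finite support, so $\mathbb E\tau$ is well defined for each $f$.

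**Learning goals.** We consider two outputs.

- A *band* $f^-\le f\le f^+$ of width $\|f^+-f^-\|_p\le\varepsilon$. Here $\|\cdot\|_p$ is the norm of $L^p(\mu)$, for a probability measure $\mu$ and $1\le p<\infty$.
- An *estimate* $\hat f$ with error $\|\hat f-f\|\le\varepsilon$, for an arbitrary seminorm. Integration is the case $\|h\|=|\int h\,d\mu|$.

For monotone functions in $L^p(\mu)$ the two goals are equivalent. On general classes they behave differently.

**Main intuitions.** Suppose that $f$ is drawn from a known prior, and query a certificate of the *mean* function. The answers will usually differ from the values of the mean. However, if we average functions consistent with the answers, we obtain a function consistent with the values of the mean. The remaining uncertainty about any linear quantity is therefore small on average, and the minimax theorem removes the prior.

A norm is not linear. The role of adaption is to decide which linear quantities to treat next. For bands, a few rounds suffice. For a general norm, the number of rounds is bounded by a metric entropy, and we show that this entropy is itself bounded by the certificate size, up to a logarithm.

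### 1.1 Contributions and outline of the paper

Our main results compare certificates with algorithms on all convex classes.

- **Bands (Theorem 4).** The minimax sample complexity equals the largest certificate size, up to a factor $O(p\log\log(1/\varepsilon))$ and a constant in the accuracy. A single algorithm also attains the local minimax cost around every $f$, summed over dyadic accuracies.
- **Arbitrary seminorms (Theorem 5).** Finding a certificate costs at most the square of the largest certificate size, up to a logarithm. The exponent $2$ is optimal (Theorem 3), and randomization is necessary (Proposition 2).

Section 4 develops three further results.

- For integration, non-adaptive random points match the best certificates exactly. In $L^p$ with $p\ge2$ they lose at most a factor $O(n^{1-1/p})$ in accuracy, and the class studied in [1] is extremal (Theorem 6).
- For monotone functions on any poset and Lipschitz functions on any metric space, a deterministic extension of the GreedyBox algorithm of [1] achieves the local bound (Theorem 7).
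- Under Gaussian noise, a two-point lower bound determines the local cost of confidence bands on every convex class, up to logarithms (Theorem 9).

### 1.2 Definitions and notation

A *convex class* is a non-empty convex set $\mathcal F\subseteq[0,1]^{\mathcal X}$ that is closed, hence compact, for pointwise convergence. For finite $Q\subseteq\mathcal X$, the *fiber* of $f$ is
$$\mathcal F_Q(f)=\{g\in\mathcal F: g=f\text{ on }Q\}.$$
For a non-empty compact $\mathcal G\subseteq\mathcal F$ and a linear functional $u$, let
$$\operatorname{osc}\mathcal G(x)=\max_{g,g'\in\mathcal G}\big(g(x)-g'(x)\big),\qquad W_u(\mathcal G)=\sup_{g,g'\in\mathcal G}u(g-g').$$

**Standing assumptions.** For bands, the members of $\mathcal F$ and the pointwise maxima and minima of fibers are assumed $\mu$-measurable. A seminorm is defined on the span of $\mathcal F$, and $(g,g')\mapsto\|g-g'\|$ is assumed continuous on $\mathcal F^2$. Both conditions hold when $\mathcal X$ is finite, and in the setting of [1]. The dual norm is written $\|\cdot\|_*$, and $C$ denotes an absolute constant.

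**Certificate sizes.** Set
$$B(f,\varepsilon)=\min\{|Q|:\|\operatorname{osc}\mathcal F_Q(f)\|_p<\varepsilon\},\qquad N(f,\varepsilon)=\min\{|Q|:\operatorname{diam}\mathcal F_Q(f)<\varepsilon\},$$
where the diameter refers to $\|\cdot\|$. Their local versions, with suprema over $g\in\mathcal F$, are
$$\bar B(f,\varepsilon)=\sup_{\|g-f\|_p\le4\varepsilon}B(g,\varepsilon),\qquad \bar N(f,\varepsilon)=\sup_{\|g-f\|\le24\varepsilon}N(g,\varepsilon).$$
The quantity $B$ plays the role of the box-covering number in [1]. Upper bounds are asserted whenever their right-hand sides are finite.

### 1.3 Related works

Function-dependent guarantees have been obtained class by class. Examples are monotone approximation [1], which builds on an algorithm of Novak [2], univariate Lipschitz integration [3], and Lipschitz optimization [4].

On a convex class with a center of symmetry, a certificate for the center works for all functions, so deterministic adaption is essentially useless [5, 6]. Without symmetry, adaption can help greatly [7]. Novak [7] and Korneichuk [8] studied widths for this situation, and our worst-case certificate size is the sampling analogue of the local Gelfand width in [7].

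When all linear functionals may be queried, Krieg, Novak and Ullrich bounded the gain from adaption and randomization by order $n^{3/2}$ [9], and recently by order $n$ [10]. In [9] they also treat function values for the uniform norm, and single out function values in general as an open direction. Our results hold for any prescribed family of measurements, since $\mathcal X$ may index such a family. Unlike theirs, our noiseless lower bounds do not cover Monte Carlo algorithms that are allowed to err.

Theorem 5 resembles the quadratic relation between decision trees and certificates for total Boolean functions [11]. It also resembles the bound on membership queries by the extended teaching dimension times the logarithm of the class size [12]. Those results need certificates for all conceivable inputs. We need them only inside $\mathcal F$.

Concavity and minimax arguments are classical for estimating a linear functional from a *fixed* design [13, 14, 15]. We use them to choose the design. Our noisy lower bound is the change-of-measure argument going back to Chernoff [16]. General upper bounds for interactive problems [17] contain an estimation factor, such as the entropy of the class, which Theorem 9 avoids. The particular case of multivariate distribution functions with one-bit feedback is studied in [18].

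## 2 Lower bounds

The first statement is the usual indistinguishability argument, as in [1, Theorem 1].

**Proposition 1.** *On every $f\in\mathcal F$, a certified algorithm with band width at most $\varepsilon$ has $\tau\ge B(f,\varepsilon')$ for all $\varepsilon'>\varepsilon$. One with error at most $\varepsilon$ has $\tau\ge N(f,\varepsilon')$ for all $\varepsilon'>2\varepsilon$. If $\mathcal F$ is closed under pointwise maximum and minimum and $\|\cdot\|=\|\cdot\|_p$, then $N=B$.*

*Proof.* Fix the random draws and let $Q$ be the set queried on $f$. The run is the same for all $g\in\mathcal F_Q(f)$, so the output is correct for all of them. This gives both bounds. Under the last assumption, a fiber is compact and directed both upwards and downwards. It therefore contains its pointwise maximum and minimum. ∎

No general algorithm can match this bound at every individual $f$. The vertices of the probability simplex in $\mathbb R^m$ have one-point certificates, yet identifying a vertex takes $\Omega(m)$ evaluations. This is why our $f$-dependent bounds use neighborhoods of $f$. The set of vertices alone also shows that our worst-case bounds fail without convexity.

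Randomization is needed as well.

**Proposition 2.** *For all $m\ge1$ and $\varepsilon\in(0,1]$, there is an integration problem on a convex class with $|\mathcal X|=3m$ such that $N(f,\varepsilon)\le2$ for all $f$, while every deterministic algorithm with error below $1/4$ needs more than $\varepsilon m/2$ evaluations.*

*Proof.* Let $\mathcal X=\{1,\dots,m\}\times\{-,0,+\}$ and $I(f)=\frac1m\sum_i f(i,0)$. Define $\mathcal F$ by the constraints
$$f(i,-)\le I(f)\le f(i,+)\ \text{ for all }i,\qquad \frac1m\sum_i\big(f(i,+)-f(i,-)\big)\le\frac\varepsilon2 .$$
Some pair $\{(i,-),(i,+)\}$ is a certificate.

Now answer $1$ at the points $(i,+)$ and $0$ elsewhere. After at most $\varepsilon m/2$ queries, let $J$ be the set of indices used. For $y\in[0,1/2]$, assign the values $(0,0,1)$ to each $i\in J$ and $(y,\,ym/(m-|J|),\,y)$ to each other index. This function lies in $\mathcal F$, matches the answers, and has integral $y$. ∎

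Even with randomization, finding a certificate for a norm can cost the square of its size. The proof is in Appendix A.1.

**Theorem 3.** *Fix $1<p<\infty$ and $A\ge1$. There is $c>0$ such that, for infinitely many $n$, one can find a convex class on at most $n^2$ points and $\varepsilon>0$ with the following properties, for the $L^p$ norm of the uniform measure:*

1. *$N(f,\varepsilon)\le n$ for all $f\in\mathcal F$;*
2. *every certified algorithm with error at most $A\varepsilon$ has $\sup_f\mathbb E\tau\ge cn^2$.*

## 3 Upper bounds

### 3.1 Algorithm and main results

The following algorithm produces bands. The random set in Step 3 exists by Lemma 3 below.

> **Algorithm 1.** Input: $\mathcal F,\mu,p,\varepsilon$. Start with $P=\emptyset$ and repeat:
>
> 1. Let $\mathcal G=\mathcal F_P(f)$, $w=\operatorname{osc}\mathcal G$ and $\gamma=\|w\|_p$. If $\gamma\le2\varepsilon$, output the pointwise minimum and maximum of $\mathcal G$ and stop.
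> 2. Let $\rho=2^k\varepsilon$, where the integer $k\ge0$ satisfies $2\rho<\gamma\le4\rho$. Let $n=\sup_{g\in\mathcal G}B(g,\rho)$.
> 3. Draw a set $Q$ of at most $n$ points, from a law such that $\mathbb E\|\min(w,\operatorname{osc}\mathcal F_Q(g))\|_p^p\le\gamma^p/2$ for all $g\in\mathcal G$.
> 4. Evaluate $f$ on $Q$ and add $Q$ to $P$.

**Theorem 4 (bands).** *Let $\mathcal F$ be any convex class and $0<\varepsilon\le1/4$.*

*(a) Let $n=\sup_f B(f,\varepsilon)$. Some certified algorithm returns a band of width at most $4\varepsilon$ and satisfies, for all $f\in\mathcal F$,*
$$\mathbb E\tau\le2n\,\lceil p\ln\log_2(1/\varepsilon)\rceil .$$

*(b) Algorithm 1 returns a band of width at most $2\varepsilon$ and satisfies, for all $f\in\mathcal F$,*
$$\mathbb E\tau\le(p+3)\sum_{k\ge0}\bar B(f,2^k\varepsilon).$$

**Theorem 5 (arbitrary seminorms).** *Let $\mathcal F$ be any convex class, of diameter $\Delta\ge\varepsilon$, and let $n=\sup_fN(f,\varepsilon)$. Each of the following bounds is achieved, for all $f\in\mathcal F$, by a certified algorithm with error at most $12\varepsilon$.*

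*(a) If $\mathcal F$ is covered by $M$ balls of radius $5\varepsilon/2$ centered in $\mathcal F$, then $\mathbb E\tau\le n(2\log_2M+3)$.*

*(b) If $|\mathcal X|=m$, then*
$$\mathbb E\tau\le Cn^2\log(2m\Delta/\varepsilon).$$

*(c) If $|\mathcal X|=m$, then $\mathbb E\tau\le C\log(2m)\sum_{k\ge0}\bar N(f,2^k\varepsilon)^2$.*

Three comments clarify the scope of these results.

*Local optimality.* By Proposition 1, any algorithm with width below $\rho$ needs $\bar B(f,\rho)$ evaluations somewhere within distance $4\rho$ of $f$. This holds even for an algorithm designed for that neighborhood. If $\bar B(f,\rho)\le A\rho^{-\alpha}$ for all $\rho\ge\varepsilon$, with $\alpha>0$, then Algorithm 1 uses $O_{p,\alpha}(A\varepsilon^{-\alpha})$ evaluations without knowing $A$ or $\alpha$. There is no logarithmic loss, and the constant does not depend on $\mathcal F$, $\mathcal X$ or $\mu$.

*When the square disappears.* If $N=B$, Theorem 4 also determines the complexity of estimation. This covers all classes closed under maximum and minimum. Theorem 4 further applies to uniform approximation on any convex class with $m\ge2$ points. Indeed, the uniform diameter of a fiber is the maximum of its oscillation, and $\|h\|_p\le\|h\|_\infty\le2\|h\|_p$ for $p=\log_2m$ and uniform $\mu$.

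*The factor $\log m$.* It cannot be removed from Theorem 5(b). Monotone functions on $m$ ordered points have certificates of size $O(1/\varepsilon)$ in the uniform norm, while locating a jump takes $\Omega(\log m)$ evaluations.

### 3.2 Proof of Theorem 4

We use three lemmas. The first is a standard form of the minimax theorem.

**Lemma 1.** *Let $(\psi_i)_{i\in I}$ be real functions on a non-empty set $\mathcal G$, and let $a\in\mathbb R$. Assume one of the following.*

*(a) $I$ is finite, and every finitely supported probability $\pi$ on $\mathcal G$ admits $i$ with $\int\psi_i\,d\pi\le a$.*

*(b) $\mathcal G$ is compact and convex, the $\psi_i$ are concave and upper semicontinuous, and every $g\in\mathcal G$ admits $i$ with $\psi_i(g)<a$.*

*Then some finitely supported probability $\lambda$ on $I$ satisfies $\sum_i\lambda_i\psi_i(g)\le a$ for all $g\in\mathcal G$.*

*Proof.* In case (a), the convex hull of the vectors $(\psi_i(g))_{i\in I}$ misses the open orthant $(a,\infty)^I$. A separating functional has non-negative coefficients, and normalizing it gives $\lambda$.

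In case (b), finitely many of the open sets $\{\psi_i<a\}$ cover $\mathcal G$. The mean of any $\pi$ lies in one of them, so Jensen's inequality gives (a) for this finite subfamily. ∎

The second lemma is where the convexity of $\mathcal F$ enters.

**Lemma 2.** *Let $V\subseteq\mathbb R^{\mathcal X}$ be closed and convex with $0\in V$, and let $u$ be linear and continuous on $\mathcal F$. Then $g\mapsto W_u(\mathcal F\cap(g+V))$ is concave and upper semicontinuous on $\mathcal F$. The same holds for*
$$g\mapsto W_u(\mathcal F_Q(g))\qquad\text{and}\qquad g\mapsto\int v\,\operatorname{osc}\mathcal F_Q(g)\,d\mu ,$$
*for every finite $Q$ and bounded measurable $v\ge0$.*

*Proof.* The triples $(g,h,h')\in\mathcal F^3$ with $h-g\in V$ and $h'-g\in V$ form a compact convex set. Maximizing the continuous linear function $u(h-h')$ over $(h,h')$ gives a concave function of $g$. Its superlevel sets are projections of compact sets, hence closed.

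Fibers correspond to $V=\{h:h=0\text{ on }Q\}$. Taking $u(h)=h(x)$ shows that $\operatorname{osc}\mathcal F_Q(g)(x)$ is concave in $g$. By the same projection argument, it is an upper semicontinuous function of the finite-dimensional vector $g|_Q$. Integration preserves concavity, and it preserves upper semicontinuity by Fatou's lemma. ∎

**Lemma 3.** *Let $\mathcal G\subseteq\mathcal F$ be compact and convex, with $B(g,\rho)\le n$ for all $g\in\mathcal G$. For every measurable $w:\mathcal X\to[0,1]$ there is a random set $Q$ of at most $n$ points such that*
$$\mathbb E\|\min(w,\operatorname{osc}\mathcal F_Q(g))\|_p^p\le\rho\,\|w\|_p^{p-1}\qquad\text{for all }g\in\mathcal G .$$

*Proof.* We may assume $\|w\|_p>0$. For $|Q|\le n$ put $\psi_Q(g)=\int w^{p-1}\operatorname{osc}\mathcal F_Q(g)\,d\mu$, with $w^0=1$. If $Q$ is a certificate for $g$, Hölder's inequality gives $\psi_Q(g)<\rho\|w\|_p^{p-1}$. Apply Lemmas 2 and 1(b), and use $\min(a,b)^p\le a^{p-1}b$. ∎

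*Proof of Theorem 4(a).* In each round, apply Lemma 3 with $\mathcal G=\mathcal F$, $\rho=\varepsilon$, and $w$ the oscillation of the current fiber. Let $\gamma_t$ be the width after $t$ rounds and $a_t=(\mathbb E\gamma_t^p)^{1/p}$. Jensen's inequality gives $a_{t+1}^p\le\varepsilon a_t^{p-1}$, that is,
$$a_{t+1}/\varepsilon\le(a_t/\varepsilon)^{1-1/p}.$$
Since $a_0\le1$, we have $a_r\le2\varepsilon$ for $r=\lceil p\ln\log_2(1/\varepsilon)\rceil$. Whatever the past, a block of $r$ rounds thus brings the width to at most $4\varepsilon$ with probability at least $1/2$. The expected number of blocks is at most two. ∎

*Proof of Theorem 4(b).* Call *stage $k$* the rounds with $\rho=2^k\varepsilon$. They are consecutive, because $\gamma$ never increases. During this stage every $g\in\mathcal G$ satisfies $\|g-f\|_p\le\gamma\le4\rho$, so a round costs at most $\bar B(f,\rho)$. Step 3 is possible by Lemma 3, since $\rho<\gamma/2$.

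Condition on the history at the start of the stage. Let $\gamma_t$ be the width after $t$ of its rounds, and $A_t$ the event that the stage is not over by then. Step 3 gives
$$\mathbb E[\gamma_{t+1}^p\mathbf 1_{A_{t+1}}]\le\tfrac12\,\mathbb E[\gamma_t^p\mathbf 1_{A_t}].$$
Since $\gamma_0\le4\rho$, and $\gamma_t>2\rho$ on $A_t$,
$$\mathbb P(A_t)\le2^{p-t}.\tag{1}$$
The expected number of rounds in the stage is at most $\sum_{t\ge0}\min(1,2^{p-t})\le p+3$. Summing over the stages proves the bound. ∎

### 3.3 Proof of Theorem 5

The main additional step is that small certificates force small metric entropy. Counting certificates is not enough, because $n$ real numbers can encode arbitrarily many functions. We first move each function slightly towards the centroid of $\mathcal F$. After this move, certificates are stable under perturbation of the observed values.

**Lemma 4.** *Let $|\mathcal X|=m$, $\Delta=\operatorname{diam}\mathcal F\ge\varepsilon$, and $N(f,\varepsilon)\le n$ for all $f\in\mathcal F$. Then $\mathcal F$ is covered by at most $\big(3(m+1)^2\Delta/\varepsilon\big)^n$ balls of radius $5\varepsilon/2$ centered in $\mathcal F$.*

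*Proof.* Let $f_0$ be the centroid of $\mathcal F$ in its affine hull, and $K=\mathcal F-\mathcal F$. The Minkowski–Radon inequality [19] states that a compact convex set of dimension at most $m$ with centroid $f_0$ contains $f_0-(h'-f_0)/m$ whenever it contains $h'$. For $h,h'\in\mathcal F$ we thus have
$$f_0+\frac{h-h'}{m+1}=\frac{h}{m+1}+\frac m{m+1}\Big(f_0-\frac{h'-f_0}m\Big)\in\mathcal F .$$
Put $\theta=\varepsilon/\Delta$, $\eta=\theta/(m+1)$ and $\mathcal F'=(1-\theta)\mathcal F+\theta f_0$. Every member of $\mathcal F$ is within $\varepsilon$ of $\mathcal F'$, and
$$\mathcal F'+\eta K\subseteq\mathcal F.\tag{2}$$

The set $\mathcal F'$ is covered by the at most $(m+1)^n$ sets
$$\mathcal A_Q=\{g\in\mathcal F':\operatorname{diam}\mathcal F_Q(g)<\varepsilon\},\qquad|Q|\le n.$$
Fix $Q$. The restriction $K|_Q$ is the unit ball of a norm on a space of dimension at most $n$, and it contains a translate of $\mathcal F|_Q$. Choose a maximal subset of $\mathcal A_Q$ whose restrictions to $Q$ are more than $\eta$ apart in this norm. By the volume bound, it has at most $(1+2/\eta)^n\le(3/\eta)^n$ elements.

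For each $g\in\mathcal A_Q$, there are a chosen element $c$ and $b\in K$ such that $g-\eta b=c$ on $Q$. By (2), $g-\eta b\in\mathcal F_Q(c)$. Hence $\|g-c\|\le\varepsilon+\eta\Delta\le3\varepsilon/2$. The chosen elements, over all $Q$, are the required centers. ∎

*Proof of Theorem 5.* (a) For each pair of centers $c,c'$, choose $u$ with $\|u\|_*\le1$ and $u(c-c')=\|c-c'\|$. Call one of these at most $M^2$ functionals *active* if the current fiber has $W_u>2\varepsilon$. While the set $U$ of active functionals is non-empty, consider
$$\psi_Q(g)=\frac1{|U|}\sum_{u\in U}W_u(\mathcal F_Q(g)),\qquad|Q|\le n .$$
Every $g\in\mathcal F$ has $\psi_Q(g)<\varepsilon$ for some $Q$. Lemmas 2 and 1(b) give a random $Q$ with $\mathbb E\psi_Q(g)\le\varepsilon$ for all $g$. Evaluate $f$ on it.

By Markov's inequality, at most $|U|/2$ functionals remain active in expectation. The expected number of rounds is therefore at most
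$$\sum_{t\ge0}\min(1,M^22^{-t})\le2\log_2M+3.$$
Let $g,g'$ lie in the final fiber, let $c,c'$ be centers within $5\varepsilon/2$ of them, and let $u$ be the associated functional. Then
$$\|g-g'\|\le5\varepsilon+u(c-c')\le10\varepsilon+u(g-g')\le12\varepsilon .$$
The final fiber has diameter at most $12\varepsilon$, and we output any of its members.

(b) Combine (a) with Lemma 4.

(c) Let $\rho=2^k\varepsilon$, with $k$ decreasing to $0$ from a value for which $\Delta\le24\rho$. Suppose that the current fiber has diameter at most $24\rho$. It is a convex class whose members have certificates of accuracy $\rho$ and size at most $\bar N(f,\rho)$. If its diameter exceeds $12\rho$, run the algorithm of (b) on it at accuracy $\rho$. The diameter drops to at most $12\rho$, at expected cost $C\bar N(f,\rho)^2\log(2m)$. Then pass to the next $k$. ∎

## 4 Special cases and extensions

### 4.1 Integration and non-adaptive designs

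For $n\ge1$, let
$$e_n=\sup_f\ \inf_{|Q|\le n}\operatorname{diam}\mathcal F_Q(f),\qquad r_n=\inf_\lambda\ \sup_f\ \mathbb E_{Q\sim\lambda}\operatorname{diam}\mathcal F_Q(f),$$
where $\lambda$ ranges over finitely supported laws on sets of at most $n$ points. In $e_n$ the points are chosen with full knowledge of $f$, and in $r_n$ they are drawn before any evaluation. Clearly $e_n\le r_n$. By Proposition 1, every deterministic adaptive algorithm with $n$ evaluations has worst-case error at least $e_n/2$.

For independent uniform signs $s_i$, define
$$\kappa_k=\sup_{\|u_i\|_*\le1}\mathbb E\Big\|\sum_{i=1}^ks_iu_i\Big\|_*\le k .$$
For $L^p(\mu)$, the type inequality in the dual space gives $\kappa_k\le k^{1-1/p}$ if $p\ge2$, and $\kappa_k=O_p(\sqrt k)$ if $1<p\le2$.

**Theorem 6.** *Let $\mathcal F$ be any convex class.*

*(a) If $\|h\|=|u(h)|$ for a linear functional $u$, then $r_n=e_n$.*

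*(b) For every seminorm, $r_{2n}\le32\,\kappa_{40n}\,e_n$.*

The proof is in Appendix A.2. Part (a) shows that, for integration on any convex class, randomization can replace adaption at no cost while keeping a guaranteed enclosure.

Part (b) is sharp in $L^p$ for every $p\ge2$. Take non-decreasing functions on $[0,1]$ with Lebesgue measure. Querying just before and after the points where $f$ crosses the levels $i/n$ gives $e_{2n}\le1/n$. Now take a unit jump at a uniformly random position. A fixed $n$-point design with gaps $\ell_i$ has expected fiber diameter at least $\sum_i\ell_i^{1+1/p}\ge(n+1)^{-1/p}$. Hence $r_{2n}/e_n$ is at least of order $n^{1-1/p}$.

### 4.2 A deterministic algorithm for order and Lipschitz constraints

Let $c:\mathcal X^2\to[0,1]$ be measurable in each variable, with $c(x,x)=0$ and $c(x,z')\le c(x,z)+c(z,z')$. Consider
$$\mathcal F=\{f\in[0,1]^{\mathcal X}: f(x)-f(z)\le c(x,z)\text{ for all }x,z\}.$$
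This includes Lipschitz functions on any metric space, monotone functions on any poset (take $c(x,z)=\mathbf 1_{x\not\preceq z}$), and combinations of the two. These classes are closed under maximum and minimum, so $N=B$ in $L^p(\mu)$.

After evaluations on $P$, the fiber consists of the members of $\mathcal F$ that lie between
$$f^-(x)=0\vee\max_{z\in P}\big(f(z)-c(z,x)\big)\qquad\text{and}\qquad f^+(x)=1\wedge\min_{z\in P}\big(f(z)+c(x,z)\big).$$
Both functions belong to the fiber. With $w=f^+-f^-$, define the gains from observing the value $y$ at $z$:
$$G_z^+(y)=\int w^{p-1}\big(f^+-y-c(\cdot,z)\big)_+\,d\mu,\qquad G_z^-(y)=\int w^{p-1}\big(y-c(z,\cdot)-f^-\big)_+\,d\mu .$$

> **Algorithm 2.** While $\|w\|_p>2\varepsilon$, evaluate $f$ at a point $z$ whose guaranteed gain
> $$\Gamma(z)=\min_{f^-(z)\le y\le f^+(z)}\big(G_z^+(y)+G_z^-(y)\big)$$
> is at least $\frac12\sup\Gamma$. Then output $f^-$ and $f^+$.

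For monotone functions on $[0,1]$ with Lebesgue measure, $\Gamma(z)=h^p\min(z-a,b-z)$ inside a box of base $[a,b]$ and height $h$. Maximizing $\Gamma$ is then exactly the GreedyBox rule of [1, 2]. The next theorem is in the spirit of the result that greedy reduced bases inherit the rates of Kolmogorov widths [20].

**Theorem 7.** *For every $f\in\mathcal F$, Algorithm 2 satisfies $\tau\le7p\sum_{k\ge0}\bar B(f,2^k\varepsilon)$.*

*Proof.* Consider a step with $2\rho<\gamma\le4\rho$, where $\gamma=\|w\|_p$ and $\rho=2^k\varepsilon$. Let $n=\bar B(f,\rho)$ and $\theta=\sup\Gamma$. We build one function in the fiber whose values give a small gain at every point:
$$g(z)=\min\{y\ge f^-(z):G_z^+(y)\le\theta\}.$$
A minimizer $y_z$ in the definition of $\Gamma(z)$ belongs to this closed set, so $g(z)\le y_z\le f^+(z)$. Since $G_z^-$ is non-decreasing, both $G_z^+(g(z))$ and $G_z^-(g(z))$ are at most $\theta$.

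Given $z$ and $z'$, put $y=g(z')+c(z,z')$. Then $y\ge f^-(z)$, and the triangle inequality gives $G_z^+(y)\le G_{z'}^+(g(z'))\le\theta$. Hence $g(z)\le g(z')+c(z,z')$. Thus $g$ lies in the current fiber, and $\|g-f\|_p\le4\rho$.

Let $Q$ be a band certificate for $g$ of accuracy $\rho$, with $|Q|\le n$, and let $w'=\operatorname{osc}\mathcal F_{P\cup Q}(g)$. By the formulas for $f^\pm$, the joint gain of several observations is at most the sum of their separate gains. Therefore
$$2n\theta\ge\int w^{p-1}(w-w')\,d\mu\ge\gamma^p-\gamma^{p-1}\rho\ge\gamma^p/2 .$$

Whatever value the algorithm observes, the new width satisfies
$$\gamma_{\rm new}^p\le\int w^{p-1}w_{\rm new}\,d\mu\le\gamma^p-\frac\theta2\le\gamma^p\Big(1-\frac1{8n}\Big).$$
The stage ends within $\lceil8np\ln2\rceil\le7pn$ steps. ∎

To compete with the certificate of $f$ itself on a given class, it remains to compare $\bar B$ with $B$. This comparison involves no algorithm. Appendix A.3 carries it out in the original setting.

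**Proposition 8.** *For non-decreasing functions on $[0,1]$ with Lebesgue measure and $\rho\le1$, we have $\bar B(f,\rho)\le C_p(1+B(f,\rho))\log(2/\rho)$, where $C_p$ depends only on $p$.*

With Theorem 7, this recovers the $\log^2(1/\varepsilon)$ guarantee of [1] for Lebesgue measure and fixed $p$.

### 4.3 Noisy evaluations

Let $|\mathcal X|=m$, and suppose that a query returns $f(x)$ plus an independent standard Gaussian variable. An *$(\varepsilon,\delta)$-algorithm* outputs only bands of width at most $\varepsilon$. For each $f\in\mathcal F$, its probability of outputting a band that does not contain $f$ must be at most $\delta$.

For an allocation $\nu:\mathcal X\to[0,\infty)$, write $\langle g,h\rangle_\nu=\sum_x\nu(x)g(x)h(x)$, with seminorm $\|\cdot\|_\nu$. The noisy certificate size is
$$T(f,\varepsilon)=\inf\Big\{\sum_x\nu(x):\ \big\|\operatorname{osc}\{g\in\mathcal F:\|g-f\|_\nu\le1\}\big\|_p<\varepsilon\Big\}.$$
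It involves only tests between $f$ and a single alternative. Define $\bar T$ from $T$ as $\bar B$ was defined from $B$.

**Theorem 9.** *Let $\mathcal F$ be any convex class, $0<\varepsilon\le1$ and $0<\delta\le1/12$.*

*(a) If an $(\varepsilon,\delta)$-algorithm satisfies $\mathbb P_f(\tau\le t)\ge1-\delta$, then $t\ge T(f,9\varepsilon)$.*

*(b) Let $\ell=p+\log\big(m\log(4/\varepsilon)/\delta\big)$. There is a $(2\varepsilon,\delta)$-algorithm such that, for each $f\in\mathcal F$, with probability at least $1-\delta$,*
$$\tau\le C\ell^2\sum_{k\ge0:\ 2^k\varepsilon\le1}\big(1+\bar T(f,2^k\varepsilon)\big).$$

The proof is in Appendix A.4. Taking $p=\log_2m$ and uniform $\mu$ characterizes the minimax cost of active regression in the uniform norm on every convex class, up to logarithmic factors and a constant in the accuracy.

## 5 Conclusion and future works

On a convex class, the cost of certified approximation can be read from the certificates of its members. The relation is exact for integration, linear up to a factor $O(p\log\log(1/\varepsilon))$ for bands, and quadratic in the worst case for norms.

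Several questions remain. Algorithm 1 controls evaluations only, and solving its minimax problem efficiently requires further structure. We have not determined whether the factor $\log\log(1/\varepsilon)$ in Theorem 4(a) is necessary, or whether Theorem 3 holds for $p=1$. It would also be useful to identify the classes on which $\bar B$ and $B$ agree up to logarithms, since on those classes Theorem 4(b) is nearly optimal at every individual function.

## Appendix A. Omitted proofs

### A.1 Proof of Theorem 3

*The class.* Let $b\ge2$ be an integer to be chosen, $\eta=1/b$ and $\delta=\eta^2$. Let $q$ be a large prime, $k=\lfloor\delta q\rfloor$ and $\mathcal X=\mathbb F_q^2$. For each polynomial $P$ over $\mathbb F_q$ of degree less than $k$, let $\chi_P$ be the indicator of its graph. These are the words of a Reed–Solomon code. Let $\mathcal F$ be their convex hull.

We give each point mass $1/q$, which only rescales the norm and $\varepsilon$. Then $\langle\chi_P,\chi_P\rangle=1$, and $0\le\langle\chi_P,\chi_{P'}\rangle\le\delta$ for $P\ne P'$.

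*Certificates.* Write $f=\sum_Pa_P\chi_P$ as a convex combination, and let $H=\{P:a_P\ge\eta\}$, so that $|H|\le b$. The remainder $h=\sum_{P\notin H}a_P\chi_P$ satisfies $\|h\|_2^2\le\eta+\delta\le2\eta$. Some column $\{t\}\times\mathbb F_q$ therefore has $\sum_jh(t,j)^2\le2\eta$. Let $Q$ consist of this column and the graphs of all $P\in H$. Then $|Q|\le n:=(b+1)q$.

Let $g=\sum_Pa'_P\chi_P\in\mathcal F_Q(f)$. For $P\in H$, the number $\langle f,\chi_P\rangle=\langle g,\chi_P\rangle$ lies in both $[a_P,a_P+\delta]$ and $[a'_P,a'_P+\delta]$. Hence $|a_P-a'_P|\le\delta$. For $P\notin H$, evaluating at $x=(t,P(t))$ gives
$$a'_P\le g(x)-\sum_{P'\in H}a'_{P'}\chi_{P'}(x)\le h(x)+b\delta\le3\sqrt\eta .$$
So $|a_P-a'_P|\le3\sqrt\eta$ for all $P$. Since $\sum_P|a_P-a'_P|\le2$,
$$\|f-g\|_2^2\le\sum_P(a_P-a'_P)^2+4\delta\le10\sqrt\eta .$$
We also have $\|f-g\|_1\le2$ and $\|f-g\|_\infty\le1$. By Hölder interpolation we can choose $b$, depending only on $p$ and $A$, so that $\|f-g\|_p\le1/(7A)$. Thus $N(f,\varepsilon)\le n$ for $\varepsilon=1/(3A)$.

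*Hardness.* Distinct $\chi_P$ are at distance at least $1$, so an algorithm with error $A\varepsilon=1/3$ identifies $P$ when run on $\chi_P$. Fix its random draws, assume that it never repeats a query, and take $P$ uniformly at random. Let $s=\lfloor k/2\rfloor$ and $D=\lfloor sq/6\rfloor$. Call an answer equal to $1$ a *hit*.

The times of the first $s$ hits determine $s$ distinct points on the graph of $P$. Any $s$ given points lie on that graph with probability at most $q^{-s}$. The probability of at least $s$ hits within $D$ queries is thus at most $\binom Dsq^{-s}\le(e/6)^s$.

A run that stops within $D$ queries with fewer than $s$ hits is determined by its hit times, and it identifies $P$. There are at most $(eD/s)^s\le q^s$ such runs, so their total probability is at most $q^{s-k}$.

Both bounds tend to $0$ as $q\to\infty$. Averaging over the draws gives $\mathbb E\tau\ge D/2\ge cn^2$ for large $q$. ∎

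### A.2 Proof of Theorem 6

Write $D_Q(f)=\operatorname{diam}\mathcal F_Q(f)$ and fix $\varepsilon>e_n$. In case (a), $D_Q(f)=W_u(\mathcal F_Q(f))$, so Lemmas 2 and 1(b) give $r_n\le\varepsilon$. We turn to (b), and set $k=40n$ and $\kappa=\kappa_k$.

Each $D_Q$ is upper semicontinuous, by the projection argument of Lemma 2. Hence some finite family $\mathcal Q$ of sets of size at most $n$ contains a certificate of accuracy $\varepsilon$ for every $f$. Let $\pi$ be a finitely supported probability on $\mathcal F$, and let $Q\in\mathcal Q$ be a certificate for its mean. We claim that
$$\pi(D_Q>r)\le8\kappa\varepsilon/r\qquad\text{for all }r>0.\tag{3}$$

*Step 1: long directions.* Suppose that $\delta=\pi(D_Q>r)$ is positive. For each $f$ in this event, choose $g_f,g'_f\in\mathcal F_Q(f)$ and $u_f$ with $\|u_f\|_*\le1$ and $u_f(g_f-g'_f)=r$. Draw $k$ independent functions from $\pi$ conditioned on the event. Call the associated objects $g_j,g'_j,u_j$, and put $h_j=g_j-g'_j$. Lemma 2 and Jensen's inequality give, for every fixed $u$,
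$$\mathbb E|u(h_j)|\le\varepsilon\|u\|_*/\delta.\tag{4}$$

*Step 2: a second certificate.* Let $P\in\mathcal Q$ be a certificate for $c=\frac1{2k}\sum_j(g_j+g'_j)$. The subspace
$$S=\Big\{t\in\mathbb R^k:\sum_jt_jh_j=0\text{ on }P\Big\}$$
has codimension at most $n$. For $t\in S\cap[-1,1]^k$, both functions $c\pm\frac1{2k}\sum_jt_jh_j$ lie in $\mathcal F_P(c)$. Thus
$$\Big\|\sum_jt_jh_j\Big\|\le k\varepsilon.\tag{5}$$

*Step 3: choice of $t$.* Let $s\in\{-1,1\}^k$ be uniform and independent of the sample, and let $t$ maximize $\langle s,t\rangle$ on $S\cap[-1,1]^k$. By duality, the maximum is the $\ell_1$ distance from $s$ to $S^\perp$.

We bound this distance by the sign-counting argument used for widths in [21]. With $\operatorname{sign}0=1$, the sign vectors of $S^\perp$ form a set $\Sigma$ of VC dimension at most $n$. Sauer's lemma gives $|\Sigma|\le(40e)^n$. Each coordinate with the wrong sign contributes at least $1$ to the distance, so
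$$\mathbb E\langle s,t\rangle\ge\tfrac12\Big(k-\mathbb E\max_{\sigma\in\Sigma}\langle s,\sigma\rangle\Big)\ge\tfrac12\Big(k-\sqrt{2kn\ln(40e)}\Big)\ge\frac k4 .$$

*Step 4: conclusion.* Let $v=\sum_is_iu_i$ and $v_j=v-s_ju_j$. By (5),
$$r\langle s,t\rangle=v\Big(\sum_jt_jh_j\Big)-\sum_jt_jv_j(h_j)\le k\varepsilon\|v\|_*+\sum_j|v_j(h_j)| .$$
Since $v_j$ is independent of $h_j$, we can apply (4) conditionally on $v_j$. Taking expectations yields $rk/4\le k\varepsilon\kappa+k\varepsilon\kappa/\delta$, which implies (3).

Integrating (3) gives $\int\sqrt{D_Q}\,d\pi\le\sqrt{32\kappa\varepsilon}$. By Lemma 1(a), some random $Q$ satisfies $\mathbb E\sqrt{D_Q(f)}\le\sqrt{32\kappa\varepsilon}$ for all $f$. For two independent copies,
$$\mathbb E\,D_{Q\cup Q'}(f)\le\mathbb E\sqrt{D_Q(f)D_{Q'}(f)}\le32\kappa\varepsilon .$$
Letting $\varepsilon$ decrease to $e_n$ completes the proof. ∎

### A.3 Proof of Proposition 8

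A certificate for $f$ cuts $[0,1]$ into at most $1+B(f,\rho)$ open intervals $I$. On each of them $f$ varies by at most $h_I$, where $\sum_Ih_I^p|I|<\rho^p$. Let $L=\lceil p\log_2(2/\rho)\rceil$, and cut each $I$ at distances $2^{-i}|I|$ from both ends, for $1\le i\le L$. The end pieces have total length at most $\rho^p$. Every other piece $J$ has two neighbors $J_\pm\subset I$ of length at least $|J|/2$.

Let $g$ be non-decreasing with $\|g-f\|_p\le4\rho$. Its increment between the endpoints of $J$ is at most
$$\operatorname{avg}_{J_+}g-\operatorname{avg}_{J_-}g\le h_I+\operatorname{avg}_{J_+}|g-f|+\operatorname{avg}_{J_-}|g-f| .$$
By the Jensen and Minkowski inequalities, the endpoints of all pieces certify a band for $g$ of width at most $\rho+\rho+2\cdot2^{1/p}\cdot4\rho\le18\rho$. Dividing each piece into $\lceil19^p\rceil$ equal parts divides the $p$-th power of the width by at least $19^p$. The resulting certificate has the stated size. ∎

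### A.4 Proof of Theorem 9

*(a)* Let $\nu(x)$ be the expected number of queries at $x$ during the first $t$ steps, under $f$. Take $g\in\mathcal F$ with $\|g-f\|_\nu\le1$. The Kullback–Leibler divergence between the runs under $f$ and under $g$, truncated at time $t$, is at most $1/2$. By Pinsker's inequality, so is their total variation distance.

Under $f$, the algorithm therefore stops by time $t$ with a band containing both $f$ and $g$ with probability at least $1/2-3\delta\ge1/4$. It follows that $|g-f|\le4v$ pointwise, where $v=\mathbb E_f[(f^+-f^-)\mathbf 1_{\tau\le t}]$. Since $\|v\|_p\le\varepsilon$, the oscillation of the set of such $g$ has norm at most $8\varepsilon$. Finally, $\sum_x\nu(x)\le t$.

*(b)* We maintain a compact convex set $\mathcal G$, initially $\mathcal F$. Define $w,\gamma,\rho$ and the stopping rule as in Algorithm 1. In a round, put $n=1+\sup_{g\in\mathcal G}T(g,\rho)$.

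*Step 1: reduction to linear statistics.* Call a *test* an allocation $\nu$ of mass $n$, together with at most $2m$ vectors $b$ satisfying $\|b\|_\nu=1$. Associate with it the set
$$V=\{h:|\langle b,h\rangle_\nu|\le1\text{ for all these }b\}.$$
We show that every $g\in\mathcal G$ has a test with $\|\operatorname{osc}(\mathcal F\cap(g+V))\|_p<\rho$.

Choose $\nu$ of mass $n$ and $\eta>0$ such that $\mathcal H=\{h\in\mathcal F:\|h-g\|_\nu\le1\}$ satisfies $\|\operatorname{osc}\mathcal H\|_p+2\eta<\rho$. For each $x\in\mathcal X$ and $\sigma=\pm1$, the compact convex set
$$\mathcal C_{x,\sigma}=\Big\{h\in\mathcal F:\sigma h(x)\ge\eta+\max_{h'\in\mathcal H}\sigma h'(x)\Big\}$$
is disjoint from $\mathcal H$. If it is non-empty, take a point $h^*$ in it nearest to $g$ for $\|\cdot\|_\nu$, and set $b=(h^*-g)/\|h^*-g\|_\nu$. The projection inequality gives $\langle b,h-g\rangle_\nu>1$ on $\mathcal C_{x,\sigma}$. So $g+V$ misses all these sets, which proves the assertion.

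Lemma 2 applies to these sets $V$. The proof of Lemma 3 thus gives a random test such that
$$\mathbb E\big\|\min\big(w,\operatorname{osc}(\mathcal F\cap(g+V))\big)\big\|_p^p\le\gamma^p/2\qquad\text{for all }g\in\mathcal G.\tag{6}$$

*Step 2: running a test.* Draw $x$ from $\nu/n$ and observe $Y$. The variable $nb(x)Y$ has mean $\langle b,f\rangle_\nu$ and second moment at most $2n$. With $O(n\log(2m/\delta'))$ samples, the median-of-means estimator is within $1/4$ of the mean for all $b$ simultaneously, with probability at least $1-\delta'$. Call the round *accurate* in that case.

Round each estimate to a nearest multiple $y_b$ of $1/4$. This leaves countably many states, so the algorithm is measurable. Replace $\mathcal G$ by
$$\{g\in\mathcal G:|\langle b,g\rangle_\nu-y_b|\le1/2\text{ for all }b\}.$$
If $f\in\mathcal G$ and the round is accurate, the new set contains $f$ and is contained in $f+V$.

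*Step 3: counting rounds.* There are at most $J=1+\lfloor\log_2(1/\varepsilon)\rfloor$ stages. Set $R=\lceil p+\log_2(2J/\delta)\rceil$ and $\delta'=\delta/(2JR)$. If $\mathcal G$ becomes empty, or a stage is not over after $R$ rounds, stop and output the zero band.

The probability that some round is inaccurate is at most $\delta/2$. By (6), the derivation of (1) remains valid when $A_t$ also requires all previous rounds to be accurate. A given stage thus survives $R$ accurate rounds, with no earlier inaccuracy, with probability at most $2^{p-R}\le\delta/(2J)$.

With probability at least $1-\delta$, neither failure occurs. The output then contains $f$, and stage $k$ has at most $R$ rounds, each with $n\le1+\bar T(f,2^k\varepsilon)$. Both $R$ and $\log(2m/\delta')$ are $O(\ell)$, which gives the bound. ∎
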